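# A One-Variable Proof of the Error Rate Expansion for Classifying a Spatial Gaussian Observation with Unknown Sill

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation of a spatial Gaussian process with known correlation function is assigned to one of two populations by the plug-in Bayes rule. The regression means and the sill are estimated from $n$ observations correlated with it. A short proof of Dučinskas's expansion of the expected error rate is given. An exact identity turns the estimation error into a shift of one threshold, so that Taylor's formula in one variable suffices. Under the original assumptions on the design and correlation matrices, the remainder is shown to be $O(n^{-2}+h_n^2)$, where $h_n$ is the variance factor in the correction term. This is $O(n^{-2})$ whenever $h_n=O(1/n)$. An example shows that the term $h_n^2$, absent from the original statement, cannot be dropped in general. A missing scale factor in that statement is also restored.

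**Keywords:** Gaussian random field, plug-in discriminant function, classification threshold, expected error rate, asymptotic expansion.

## 1 Introduction

When spatial data are classified, the training sample plays two roles. It provides estimates of the unknown parameters, and through spatial correlation it predicts part of the observation to be classified. The performance of the resulting plug-in rule is measured by its expected error rate (EER). Since the EER seldom has a convenient closed form, it is usually studied through asymptotic expansions.

For independent observations, such expansions were obtained by Okamoto [1] and Efron [2]; see also [3]. Spatial classification goes back to Switzer [4]. Šaltytė and Dučinskas [5] and Šaltytė-Benth and Dučinskas [6] expanded the EER for correlated training samples that are independent of the new observation. Dučinskas [7, Theorem 1] removed this independence assumption, and his theorem is the subject of this paper. Related approximations cover random labels [8] and an estimated anisotropy ratio [9].

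The only earlier argument for this theorem known to us is the one in [7]. It expands the actual error rate in all $2q+1$ estimated parameters, where $q$ is the number of regressors. It therefore needs the matrix of second derivatives and integrable bounds on all third partial derivatives. These are asserted there without derivation.

In this paper neither is needed. As long as the estimated means are in the right order, the plug-in rule is exactly the Bayes rule with a shifted threshold. Only the error rate as a function of this shift has to be differentiated, and large estimation errors are handled by the fact that a probability is at most one. Measuring excess error by the displacement of the decision boundary is an idea of Efron [2]. Using boundedness away from the true parameter is a classical device in the delta method for moments; compare Cramér [10, Section 27.7]. What is added here is the identity (10) below and the short, complete remainder estimate that it permits.

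Our statement differs from the one printed in [7] in two places, and both changes are forced.

- The printed coefficient $C$ has to be divided by $\sigma^2$.
- The assumptions of [7] do not by themselves give the remainder $O(n^{-2})$. Under those assumptions we prove the bound $O(n^{-2}+h_n^2)$. It reduces to $O(n^{-2})$ whenever $C=O(1/n)$, as an expansion in powers of $1/n$ tacitly presupposes.

Section 4 shows that the printed statement fails without either change. That section is not used in the proof.

## 2 Main concepts and definitions

The model and most of the notation are those of [7]. In population $\Omega_l$, $l=1,2$,

$$Z(s)=x'(s)\beta_l+\varepsilon(s),\qquad s\in D\subset\mathbb R^m .$$

Here $x(s)$ is a nonrandom $q$-vector, and $\varepsilon$ is a centred stationary Gaussian process with known correlation function $r$ and unknown variance (sill) $\sigma^2$.

The training sample $T$ contains $n_l$ observations from $\Omega_l$, and $n=n_1+n_2>2q$. Thus

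$$T\sim N_n(X\beta,\sigma^2R),\qquad X=X_1\oplus X_2,\qquad \beta'=(\beta_1',\beta_2'),$$

where $X_l$ is the matrix of regressors for $\Omega_l$ and $R$ is the correlation matrix of $T$.

Let $Z_0=Z(s_0)$ be the observation to be classified, and let $r_0$ be the vector of its correlations with $T$. Put

$$x_0=x(s_0),\quad \alpha_0=r_0'R^{-1},\quad k=1-r_0'R^{-1}r_0,\quad H=(I_q,I_q),\quad G=(I_q,-I_q).$$

Given $T$, the distribution of $Z_0$ in $\Omega_l$ is $N(\mu_l,k\sigma^2)$, where

$$\mu_l=x_0'\beta_l+\alpha_0(T-X\beta). \tag{1}$$

The difference of the means and the marginal and conditional Mahalanobis distances are

$$d=\mu_1-\mu_2=x_0'G\beta,\qquad \Delta=|d|/\sigma,\qquad \Delta_0=\Delta/\sqrt k\ \ge\ \Delta .$$

Let $\pi_1,\pi_2>0$ be the prior probabilities and let $\gamma=\ln(\pi_1/\pi_2)$. For the formulas here and in [7] to be defined, $R$ must be nonsingular, $k>0$ and $d\neq0$. As $n$ grows, $x_0$, $\beta$, $\sigma^2$ and the priors stay fixed. The training locations and labels may change with $n$, and $k$ may tend to zero.

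The Bayes rule chooses $\Omega_1$ when

$$W=\Big(Z_0-\frac{\mu_1+\mu_2}{2}\Big)\frac{\mu_1-\mu_2}{k\sigma^2}+\gamma \tag{2}$$

is positive. With $\nu=n-2q$, the parameters are estimated by

$$\hat\beta=(X'R^{-1}X)^{-1}X'R^{-1}T,\qquad \hat\sigma^2=(T-X\hat\beta)'R^{-1}(T-X\hat\beta)/\nu .$$

Substituting $\hat\Psi=(\hat\beta,\hat\sigma^2)$ for $(\beta,\sigma^2)$ in (1) and (2) gives $\hat\mu_l$ and the plug-in discriminant function $\hat W$.

**Definition 1.** The actual error rate of the plug-in rule is

$$P(\hat\Psi)=\pi_1\Pr(\hat W<0\mid T,\Omega_1)+\pi_2\Pr(\hat W>0\mid T,\Omega_2).$$

**Definition 2.** The EER is its mean $E_T P(\hat\Psi)$ over the training sample.

The vector $R^{-1/2}T$ follows an ordinary normal linear model. By standard least squares theory [11, Chapter 3], $\hat\beta$ and $\hat\sigma^2$ are therefore independent, and

$$\hat\beta\sim N_{2q}(\beta,\Sigma_\beta),\quad \Sigma_\beta=\sigma^2(X'R^{-1}X)^{-1},\qquad \nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu . \tag{3}$$

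For $w=\hat\sigma^2/\sigma^2-1$, the central moments of the chi-square distribution give

$$Ew=0,\qquad Ew^2=\frac2\nu,\qquad Ew^3=\frac8{\nu^2},\qquad Ew^4=\frac{12}{\nu^2}+\frac{48}{\nu^3}. \tag{4}$$

The standard normal distribution function and density are denoted by $\Phi$ and $\varphi$.

## 3 The asymptotic expansion of EER

The assumptions of [7], as $n\to\infty$, are:

(A1) $n(X'X)^{-1}$ converges to a positive definite matrix;

(A2) $\operatorname{rank}X=2q$, and the largest eigenvalue $\lambda_{\max}(R)$ stays bounded;

(A3) $n_1/n_2$ converges to a finite positive limit.

The last one will not be needed. Put

$$Q_l=-\frac{\Delta_0}{2}+(-1)^l\frac{\gamma}{\Delta_0},\qquad \Lambda=\alpha_0X-x_0'\Big(\frac H2+\frac{\gamma G}{\Delta_0^2}\Big), \tag{5}$$

$$h_n=\frac{\Lambda\Sigma_\beta\Lambda'}{\sigma^2},\qquad C=\frac{h_n\Delta_0^2}{k}. \tag{6}$$

**Theorem 1.** *In the model of Section 2, let* (A1) *and* (A2) *hold. Then*

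$$E_TP(\hat\Psi)=\sum_{l=1}^2\pi_l\Phi(Q_l)+\frac{\pi_1\varphi(Q_1)}{2\Delta_0}\Big\{C+\frac{2\gamma^2}{n-2q}\Big\}+O\big(n^{-2}+h_n^2\big). \tag{7}$$

*In particular, the remainder is $O(n^{-2})$ if $h_n=O(1/n)$. This is the case if $C=O(1/n)$, and also if $\alpha_0X$ stays bounded.*

*Proof.* Let $\kappa=\gamma/\Delta_0^2$, so that $|\kappa|\le\kappa_0:=|\gamma|/\Delta^2$. Besides $w$, only two scalar estimation errors matter:

$$u=\Lambda(\hat\beta-\beta)/d,\qquad v=x_0'G(\hat\beta-\beta)/d. \tag{8}$$

*Step 1: the plug-in rule shifts the threshold.* Put $Y=\{Z_0-(\mu_1+\mu_2)/2\}/d$, so that $W=\Delta_0^2(Y+\kappa)$. Given $T$, the variable $Y$ is normal with variance $\Delta_0^{-2}$. Its mean is $1/2$ in $\Omega_1$ and $-1/2$ in $\Omega_2$. Hence the rule that chooses $\Omega_1$ when $Y+\kappa+t>0$ has error rate

$$f(t)=\pi_1\Phi(Q_1-\Delta_0t)+\pi_2\Phi(Q_2+\Delta_0t). \tag{9}$$

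By (1), (5) and (8),

$$\hat\mu_1-\hat\mu_2=d(1+v),\qquad Z_0-\frac{\hat\mu_1+\hat\mu_2}{2}=d(Y+u+\kappa v).$$

Substitution in (2) gives, for $v\ne-1$,

$$\hat W=\Delta_0^2\,\frac{1+v}{1+w}\,(Y+\kappa+\xi),\qquad \xi=u+\kappa\,\frac{w+v^2}{1+v}. \tag{10}$$

The shift $\xi$ depends only on $T$, and $1+w>0$ almost surely. So $P(\hat\Psi)=f(\xi)$ whenever $v>-1$.

*Step 2: expansion in the shift.* In this step, all implied constants depend only on $\gamma$ and $\Delta$. From $Q_1^2-Q_2^2=2\gamma$ we get $\pi_1\varphi(Q_1)=\pi_2\varphi(Q_2)$. Together with $Q_1+Q_2=-\Delta_0$, this gives

$$f'(0)=0,\qquad a:=\tfrac12f''(0)=\tfrac12\pi_1\varphi(Q_1)\Delta_0^3 .$$

For $|t|\le1/4$, each argument $y$ of $\Phi$ in (9) satisfies $y\le-\Delta_0/4+|\gamma|/\Delta$, and so $\Delta_0\le4|y|+4|\gamma|/\Delta$. Therefore, whatever the value of $k$,

$$|f^{(j)}(t)|\le\sup_{y\in\mathbb R}\,(4|y|+4|\gamma|/\Delta)^j\,|\Phi^{(j)}(y)|<\infty,\qquad 1\le j\le4 .$$

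Thus $a$ and $b:=f'''(0)/6$ are $O(1)$, and Taylor's formula reads

$$f(t)=f(0)+at^2+bt^3+O(t^4),\qquad |t|\le 1/4. \tag{11}$$

Put $L=u+\kappa w$ and $M=\kappa v(v-w)$, so that $\xi=L+M/(1+v)$. Let $\delta=\max(|u|,|v|,|w|)$ and $\delta_0=1/(4+8\kappa_0)$. If $\delta\le\delta_0$, then

$$1+v\ge3/4,\qquad |\xi|\le(1+2\kappa_0)\delta\le1/4,\qquad \xi=L+M+O(\delta^3).$$

Step 1 and (11) then yield

$$P(\hat\Psi)=f(0)+aL^2+(2aLM+bL^3)+O(\delta^4). \tag{12}$$

Relation (12) also holds if $\delta>\delta_0$. Indeed, $P(\hat\Psi)$ and $f(0)$ lie in $[0,1]$, the polynomial terms are $O(\delta^2+\delta^3)$, and $1$, $\delta^2$, $\delta^3$ are then all $O(\delta^4)$. So (12) holds almost surely, with a nonrandom constant.

*Step 3: expectation.* By (3), the pair $(u,v)$ is centred Gaussian and independent of $w$, and $Eu^2=h_n/\Delta^2=C/\Delta_0^4$. Hence

$$aEL^2=\frac{\pi_1\varphi(Q_1)}{2\Delta_0}\Big\{C+\frac{2\gamma^2}{\nu}\Big\},$$

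which is the correction term in (7).

The bracket in (12) is a homogeneous cubic in $u,v,w$ with bounded nonrandom coefficients. Every cubic monomial other than $w^3$ is either of odd degree in $(u,v)$ or linear in $w$, so it has mean zero. By (4), the mean of the bracket is $O(n^{-2})$.

Finally, $\Sigma_\beta\le\sigma^2\lambda_{\max}(R)(X'X)^{-1}$ in the positive semidefinite order. So (A1) and (A2) give $\Sigma_\beta=O(1/n)$ and $Ev^2=O(1/n)$. Consequently

$$E\delta^4\le3(Eu^2)^2+3(Ev^2)^2+Ew^4=O(h_n^2+n^{-2}).$$

Taking expectations in (12) proves (7). The last assertion follows from $h_n\le C/\Delta^2$, and from $\Sigma_\beta=O(1/n)$ together with $\Lambda=\alpha_0X+O(1)$. □

## 4 Examples and discussion

The vector $\alpha_0X$ vanishes when $Z_0$ is independent of $T$. It stays bounded when the regressors are bounded and the kriging weights $\alpha_0$ have bounded absolute sum. In these situations Theorem 1 gives the remainder $O(n^{-2})$ stated in [7]. The two examples below explain the differences between Theorem 1 and that statement.

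**Example 1 (the scale factor).** Take independent observations, constant means, $n_1=n_2$ and $\pi_1=\pi_2$. Then $k=1$, $\Lambda=-(1/2,1/2)$ and $h_n=1/n$, so (7) becomes

$$E_TP(\hat\Psi)=\Phi(-\Delta/2)+\frac{\Delta\,\varphi(\Delta/2)}{4n}+O(n^{-2}).$$

For $n=4$ and $\Delta=1$, the first two terms sum to $0.33054$, which is the entry in [7, Table 1].

The coefficient printed in [7, (23)] is $\Lambda\Sigma_\beta\Lambda'\Delta_0^2/k=\sigma^2C$. It would multiply the term of order $1/n$ by $\sigma^2$, although the EER does not depend on the unit of measurement. The two coefficients agree if $\sigma=1$, or if $\Sigma_\beta$ in the printed one is read as $(X'R^{-1}X)^{-1}$.

**Example 2 (the term $h_n^2$ is needed).** Let $D=\mathbb R$, $x(s)\equiv1$, $\sigma=1$, $\beta_1-\beta_2=1$ and $\pi_1=\pi_2$. Take the hole-effect correlation function

$$r(s)=\frac{\sin\pi s}{\pi s},$$

which is the characteristic function of the uniform distribution on $[-\pi,\pi]$. Let $s_0=0$ and let $n$ be even. Observe the process at $s_j=j-1/2$ for $j=1,\dots,n$, with odd $j$ in $\Omega_1$ and even $j$ in $\Omega_2$.

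Then $R=I_n$ and $X'X=(n/2)I_2$, so (A1)–(A3) hold. Since $r(s_j)=2(-1)^{j-1}/\{\pi(2j-1)\}$, we have

$$k=1-\frac4{\pi^2}\sum_{j=1}^n\frac1{(2j-1)^2}\to\frac12,\qquad \alpha_0X=\frac{\ln n}{2\pi}\,(1,-1)+O(1),\qquad h_n\sim\frac{\ln^2n}{\pi^2n}.$$

Here the EER can be computed almost exactly. As $\gamma=0$, the shift in (10) is $\xi=u$. Hence the EER differs from $Ef(u)$ by at most $\Pr(v\le-1)=\Phi(-\sqrt n/2)$, which is exponentially small.

Put $c=\Delta_0/2$ and $\tau=h_n/k$, so that $\Delta_0u\sim N(0,\tau)$. Averaging (9) over this distribution gives

$$Ef(u)=\Phi\Big(-\frac{c}{\sqrt{1+\tau}}\Big)=\Phi(-c)+\frac{c\,\varphi(c)}2\,\tau+\frac{c(c^2-3)\varphi(c)}8\,\tau^2+O(\tau^3).$$

The first two terms on the right are exactly the two explicit terms of (7). Since $c^2\to1/2$, the coefficient of $\tau^2$ has a negative limit. The remainder in (7) is therefore of exact order

$$h_n^2\asymp\frac{\ln^4n}{n^2},$$

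which is not $O(n^{-2})$. Thus (A1)–(A3) alone do not give the remainder printed in [7], and the bound of Theorem 1 is attained.
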